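\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bc}{{\bm{c}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bW}{{\bm{W}}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\BCR}{\mathrm{BCR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis of Stochastic Bayesian Optimization\\ with Kernel Density Estimation}
\author{Claude}
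\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) is often applied to objectives that depend on a random context outside the control of the decision maker. For a continuous context with unknown distribution, Huang, Song, Xue and Qian proposed two algorithms based on kernel density estimation, SBO-KDE and DRBO-KDE, and bounded their Bayesian cumulative regret. In this paper, we give one short, self-contained proof of both bounds, with the same parameters and no additional logarithmic factor. The main step shows that the average of a nonnegative Lipschitz function under the estimated density is at most four times its true average, up to a remainder of lower order than the estimation error. This step also replaces an invalid use of the information gain inequality in the original proof. Two counterexamples show that the conditions on the density and the smoothing kernel cannot be read more loosely than we read them.
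\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive black-box function by letting a Gaussian process (GP) model choose the evaluations. Its regret analysis usually has two steps \citep{srinivas,russo}. Optimism bounds the regret of an iteration by the posterior standard deviation at the evaluated point, and the information gain bounds the sum of these standard deviations.

In many applications, the function value also depends on a context that the environment draws after the decision is made, and the goal is to maximize the expected value. \citet{huang} studied the case of a continuous context with unknown density $p$. Their algorithm SBO-KDE averages an upper confidence bound (UCB) over a density $\hat p_t$ obtained by kernel density estimation (KDE). Its robust version, DRBO-KDE, takes the worst average over a total variation ball around $\hat p_t$. Their main results, Theorems~1 and~2, bound the Bayesian cumulative regret (BCR) of the two algorithms.

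The original proofs split the regret into five and seven terms, respectively, and use eight lemmas in addition to quoted bounds on the KDE error and the information gain. They also leave one difficulty unresolved. Optimism produces the posterior standard deviation averaged over $\hat p_t$, whereas the observations come from $p$. Lemmas~8 and~10 of \citet{huang} bridge this gap by applying the information gain inequality at contexts that were never observed, where it can fail (Section~\ref{sec:sbo}).

In this paper, we prove both theorems with a single argument. One inequality bounds the regret of an iteration for both algorithms (Lemma~\ref{lem:step}). To pass from $\hat p_t$ to $p$, we use that the posterior standard deviation is nonnegative and Lipschitz, and that we can afford to lose a constant factor (Lemma~\ref{lem:compare}). Together with the textbook bias and variance calculation (Lemma~\ref{lem:kde}), this is the whole proof. It is written out in Appendix~\ref{app:proofs} and quotes no result from the BO or KDE literature.

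\section{Background}

\subsection{Bayesian Optimization}

Let $\cZ=\cX\times\cC\subset[0,r]^{D_x+D_c}$ be convex and compact, and write $\bz=(\bx,\bc)$ for a decision and a context. The objective is $f\sim\mathcal{GP}(0,k)$, and an evaluation returns $y_i=f(\bz_i)+\epsilon_i$ with $\epsilon_i\sim\mathcal N(0,\sigma^2)$. Conditionally on the data $\cD_{t-1}=\{(\bz_i,y_i)\}_{i<t}$, the function $f$ is a GP with mean $\mu_t$ and covariance
\begin{equation}\label{eq:post}
k_t(\bz,\bz')=k(\bz,\bz')-\bm k_{t-1}(\bz)^\top(\mathbf K_{t-1}+\sigma^2\mathbf I)^{-1}\bm k_{t-1}(\bz'),
\end{equation}
where $\bm k_{t-1}(\bz)=[k(\bz_i,\bz)]_{i<t}$ and $\mathbf K_{t-1}=[k(\bz_i,\bz_j)]_{i,j<t}$. We put $\sigma_t^2(\bz)=k_t(\bz,\bz)$ and $\ucb_t=\mu_t+\sqrt{\beta_t}\,\sigma_t$. The maximum information gain is $\gamma_T=\max_{\bz_1,\dots,\bz_T}\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$.

\subsection{Stochastic Bayesian Optimization}

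At iteration $t$, the decision maker chooses $\bx_t$ from $\cD_{t-1}$ and then sees $\bc_t\sim p$ and $y_t$. The contexts, the noises and $f$ are mutually independent. For functions on $\cC$, we write $\ip qg=\int_{\cC}q(\bc)g(\bc)\,d\bc$ and $\|g\|_1=\int_{\cC}|g(\bc)|\,d\bc$. With $f_\bx=f(\bx,\cdot)$, the goal is to maximize $\ip p{f_\bx}$ over $\cX$. Three lines of work are related to our proof.

\textbf{Bayesian regret of UCB methods.} Lemma~\ref{lem:step} uses the optimism argument of \citet{russo} on a grid, following \citet{srinivas}, \citet{kandasamy} and \citet{huang}. The information gain inequality is due to \citet{srinivas}. The Lipschitz continuity of $\sigma_t$ is also known; see \citet{curi}, \citet{kusakawa} and \citet[Lemma~4.4]{takeno}, whose argument we repeat.

\textbf{Known or finite context distributions.} \citet{kk} treat known context distributions, and \citet{drbo} treat estimated ones on a finite set. From these works we take the observation that the true average of the confidence width is the expected width at the observed context.

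\textbf{Unknown continuous context distributions.} The closest work after \citet{huang} is that of \citet{micheli}, who use Wasserstein balls around the empirical distribution. They also exploit the Lipschitz continuity of $\sigma_t$, and they compare empirical and true averages by covering the class of all possible UCB functions. \citet{ramazyan} study an ensemble method. Both papers concern other algorithms and a fixed objective in a reproducing kernel Hilbert space. We know of no later proof of the theorems of \citet{huang}.

\subsection{Kernel Density Estimation}\label{sec:kde}

Let $h_t=t^{-1/(4+D_c)}$, and let $\mathbf H_t$ be a deterministic diagonal matrix with diagonal entries $\Theta(h_t)$. For $t\ge2$, the estimate is
\[
\hat p_t(\bc)=\frac{1}{(t-1)\det\mathbf H_t}\sum_{i<t}K\big(\mathbf H_t^{-1}(\bc-\bc_i)\big),
\]
and we denote its mean by $\bar p_t=\E[\hat p_t]$. \citet{huang} write all integrals over $\cC$ and do not discuss its boundary. We make their conditions precise as follows.

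\textbf{The kernel} $K$ is a bounded, even probability density with a finite third absolute moment. \citet{huang} require $K$ to have unit mass on the compact set $\cC$, and their proof uses the same property of $\hat p_t$. For a probability density $K$, either requirement forces bounded support. Our condition covers such kernels as well as the Gaussian kernel of their experiments.

\textbf{The density} $p$, extended by zero to $\R^{D_c}$, is twice differentiable with square-integrable Hessian. Smoothness on all of $\R^{D_c}$ is the setting of the error bound $\E\int_{\cC}(\hat p_t-p)^2=\cO(h_t^4)$ that they quote from the KDE literature \citep{wand}. We use smoothness only for the bias estimate in Lemma~\ref{lem:kde}, and that estimate also follows from the quoted bound by Jensen's inequality. Our proof therefore covers every $p$ for which the quoted bound holds.

Appendix~\ref{app:conditions} shows that their Theorem~1 becomes false if $p$ may jump at the boundary of $\cC$, or if $K$ has only a second moment on $\R^{D_c}$. Throughout, constants may depend on the parameters of the problem and on the number of initial points, but not on $t$, $T$ or the radii $\delta_t$ introduced below.

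\begin{lemma}[Bias and variance]\label{lem:kde}
We have $\|\bar p_t-p\|_1=\cO(h_t^2)$ and, uniformly in $\bc$, $\Var[\hat p_t(\bc)]\le\cO(h_t^4)\,\bar p_t(\bc)$. Consequently, $\E\|\hat p_t-p\|_1=\cO(h_t^2)$.
\end{lemma}

\section{Regret Analysis with Kernel Density Estimation}

Both algorithms begin with $n_0\ge1$ fixed decisions.\footnote{As in the original analysis, all contexts are drawn from $p$. Fixing the first $n_0$ contexts instead changes $\hat p_t$ by $\cO(1/t)$ in $\|\cdot\|_1$, which the error terms below absorb.} For $t>n_0$, they choose $\bx_t\in\arg\max_{\bx\in\cX}\alpha_t(\bx)$, and they differ only in the acquisition function $\alpha_t$. As in the original theorems, the maximization is exact and
\begin{equation}\label{eq:beta}
\beta_t=2\log\big(t^2/\sqrt{2\pi}\big)+2D_x\log\big(t^2D_xabr\sqrt\pi/2\big),
\end{equation}
with $a,b$ from Assumption~\ref{ass:f} below. A negative value, which can occur for finitely many $t$, is read as zero. We only use that $\beta_t$ is nondecreasing, that $\beta_t=\cO(\log t)$, and that $t^{D_x}e^{-\beta_t/2}=\cO(1/t)$.

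\subsection{SBO-KDE}\label{sec:sbo}

SBO-KDE uses $\alpha_t(\bx)=\ip{\hat p_t}{\ucb_t(\bx,\cdot)}$. Normalizing $\hat p_t$ to have unit mass on $\cC$ does not change the maximizer. The performance measure and the assumption on $f$ are those of \citet{huang}.

\begin{definition}[BCR]
Let $\bx^*$ maximize $\ip p{f_\bx}$ over $\cX$, and let $r_t=\ip p{f_{\bx^*}}-\ip p{f_{\bx_t}}$. Then $\BCR(T)=\sum_{t=1}^T\E[r_t]$, where the expectation is over $f$, the contexts and the noises.
\end{definition}

\begin{assumption}\label{ass:f}
The covariance satisfies $k\le1$. There are $a,b>0$ such that, for every coordinate $i$ and every $\ell>0$,
\[
\mathbb P\Big(\sup_{\bz\in\cZ}|\partial f(\bz)/\partial z_i|>\ell\Big)\le ae^{-(\ell/b)^2}.
\]
\end{assumption}

\begin{theorem}\label{thm:sbo}
Under Assumption~\ref{ass:f} and the conditions of Section~\ref{sec:kde}, SBO-KDE with $\beta_t$ from Eq.~\eqref{eq:beta} satisfies
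\[
\BCR(T)\le\sqrt{\beta_T\gamma_TC_2T}+2C_1T^{\frac{2+D_c}{4+D_c}}
\]
for all $T\ge1$, where $C_1>0$ is a constant and $C_2=32/\log(1+\sigma^{-2})$.
\end{theorem}

This implies Theorem~1 of \citet{huang}, whose bound has the same two terms with unspecified constants $C_1,C_2$, plus $\pi^2/3+\sqrt{\beta_T\gamma_TC_2T^{D_c/(4+D_c)}}$.

We describe the idea here and give the proof in Appendix~\ref{app:regret}. Let $s_t=\sigma_t(\bx_t,\cdot)$. We show that
\[
\E[r_t]\le\sqrt{\beta_t}\,\E\ip{\hat p_t}{s_t}+\cO(h_t^2)
\qquad\text{and}\qquad
\E\ip{\hat p_t}{s_t}\le4\,\E\ip p{s_t}+\cO(h_t^{7/3}).
\]
The extra factor $h_t^{1/3}$ absorbs $\sqrt{\beta_t}$. Moreover, $\E\ip p{s_t}=\E[\sigma_t(\bx_t,\bc_t)]$ involves an evaluated point, so the information gain controls its sum.

The second inequality is the new step. Bounding $\ip{\hat p_t-p}{s_t}$ by $\|\hat p_t-p\|_1$ instead would multiply the last term of Theorem~\ref{thm:sbo} by $\sqrt{\log T}$. The original proof avoids this loss by asserting that $\sum_{t\le T}\max_{\bc}s_t(\bc)^2=\cO(\gamma_T)$, which is false in general. For example, let $f(\bx,\bc)=\zeta\psi(\bc)$, where $\zeta$ is Gaussian and the smooth function $\psi\not\equiv0$ vanishes on the support of $p$. Then $\sigma_t$ never changes, so the sum is linear in $T$, while $\gamma_T=\cO(\log T)$.

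\subsection{DRBO-KDE}

Given deterministic radii $\delta_t\ge0$, DRBO-KDE uses
\begin{equation}\label{eq:acq}
\alpha_t(\bx)=\inf_{q\in\cB_t}\ip q{\ucb_t(\bx,\cdot)},
\end{equation}
where $\cB_t$ is the total variation ball of densities around $\hat p_t$, with radius $\delta_t$ in $\|\cdot\|_1$. We only need that $\cB_t$ is determined by $\cD_{t-1}$ and that
\begin{equation}\label{eq:ball}
\hat p_t\in\cB_t,\qquad\text{and}\qquad q\ge0,\quad\|q\|_1\le1,\quad\|q-\hat p_t\|_1\le\delta_t\quad\text{for all }q\in\cB_t.
\end{equation}
If $\hat p_t$ has mass $m<1$ on $\cC$ and the ball is formed around $\hat p_t/m$, we multiply the ball by $m$. This gives Eq.~\eqref{eq:ball} and leaves $\bx_t$ unchanged.

\begin{theorem}\label{thm:drbo}
Under the conditions of Theorem~\ref{thm:sbo}, DRBO-KDE satisfies
\[
\BCR(T)\le\sqrt{\beta_T\gamma_TC_2T}+2C_1T^{\frac{2+D_c}{4+D_c}}+C_4\sum_{t=1}^T\delta_t
\]
for all $T\ge1$, where $C_1,C_2$ are as in Theorem~\ref{thm:sbo} and $C_4>0$ is a constant.
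\end{theorem}

This implies Theorem~2 of \citet{huang}, whose bound also contains the two extra terms mentioned above and $\sqrt{\beta_T\gamma_TC_2C_3\sum_{t\le T}\delta_t^2}$.

No separate proof is needed. Since $\hat p_t\in\cB_t$, the robust acquisition value at $\bx_t$ is at most the plain average under $\hat p_t$. The radius therefore multiplies only $\sup|f|$ and never the confidence width. SBO-KDE is the case $\cB_t=\{\hat p_t\}$, $\delta_t=0$.

\section{Conclusion}

In this paper, we derived the regret bounds of SBO-KDE and DRBO-KDE from one optimism inequality and one comparison between $\hat p_t$ and $p$. The comparison allows the information gain to be used only at evaluated points. The rates are those of \citet{huang}. Like theirs, our analysis does not account for the error of maximizing the acquisition function numerically.

\appendix

\section{Detailed Proofs}\label{app:proofs}

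\subsection{Error Analysis of KDE}

Let $\bW$ be a random vector such that $\mathbf H_t^{-1}\bW$ has density $K$. Then $\bar p_t(\bc)=\E[p(\bc-\bW)]$, $\E[\bW]=0$, and $\E\|\bW\|_\infty^j=\cO(h_t^j)$ for $j=2,3$. We write $y_+=\max\{y,0\}$.

\begin{proof}[Proof of Lemma~\ref{lem:kde}]
By Taylor's formula and $\E[\bW]=0$, for almost every $\bc$,
\[
\bar p_t(\bc)-p(\bc)=\E\int_0^1(1-\theta)\,\bW^\top\nabla^2p(\bc-\theta\bW)\,\bW\,d\theta .
\]
The Hessian is integrable, being square-integrable with compact support. Integrating absolute values over $\bc$ gives $\|\bar p_t-p\|_1=\cO(\E\|\bW\|_\infty^2)=\cO(h_t^2)$.

Next, $\hat p_t(\bc)$ is an average of $t-1$ independent variables with mean $\bar p_t(\bc)$ and values in $[0,\sup K/\det\mathbf H_t]$. Hence
\[
\Var[\hat p_t(\bc)]\le\frac{\sup K}{(t-1)\det\mathbf H_t}\,\bar p_t(\bc)=\cO(h_t^4)\,\bar p_t(\bc).
\]
Finally, $\E\|\hat p_t-\bar p_t\|_1\le\cO(h_t^2)\int_{\cC}\sqrt{\bar p_t}=\cO(h_t^2)$, because $\cC$ is bounded.
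\end{proof}

The next lemma gives up a constant factor in exchange for a smaller additive error, as is familiar from relative deviation inequalities.

\begin{lemma}[Comparison]\label{lem:compare}
Fix $L\ge0$. Let $s:\cC\to[0,1]$ be a random function, possibly dependent on the contexts, that is $L$-Lipschitz for $\|\cdot\|_\infty$. Then, with a constant that does not depend on $s$,
\[
\E\ip{\hat p_t}s\le4\,\E\ip ps+\cO(h_t^{7/3}).
\]
\end{lemma}

\begin{proof}
\emph{From $\hat p_t$ to $\bar p_t$.} At a point where $\bar p_t>0$, we have $(\hat p_t-2\bar p_t)_+\le(\hat p_t-\bar p_t)^2/\bar p_t$, and the right side has mean $\cO(h_t^4)$ by Lemma~\ref{lem:kde}. At a point where $\bar p_t=0$, we have $\hat p_t=0$ almost surely. Since $0\le s\le1$ and $\cC$ is bounded,
\begin{equation}\label{eq:var}
\E\ip{\hat p_t}s\le2\,\E\ip{\bar p_t}s+\cO(h_t^4).
\end{equation}

\emph{From $\bar p_t$ to $p$.} Fix a realization of $s$. Write $(\bar p_t-p)_+=w\bar p_t$ on $\cC$ with $0\le w\le1$, and extend $w$ and $ws$ by zero outside $\cC$. Draw a fresh $\bc\sim p$ independently of $\bW$, so that $\bc'=\bc+\bW$ has density $\bar p_t$. Then
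\begin{align*}
\ip{\bar p_t-p}s\le\E[w(\bc')s(\bc')]
&\le\E[s(\bc)]+L\,\E\big[w(\bc')\|\bW\|_\infty\big]\\
&\le\ip ps+L\,\big(\E[w(\bc')]\big)^{2/3}\big(\E\|\bW\|_\infty^3\big)^{1/3},
\end{align*}
where the three steps use $s\ge0$, the Lipschitz property, and H\"older's inequality with $w^{3/2}\le w$. By Lemma~\ref{lem:kde}, $\E[w(\bc')]\le\|\bar p_t-p\|_1=\cO(h_t^2)$. Thus $\ip{\bar p_t}s\le2\ip ps+\cO(h_t^{4/3}\cdot h_t)$, and we substitute this into Eq.~\eqref{eq:var}.
\end{proof}

\subsection{Proof of the Regret Bounds}\label{app:regret}

We first record what Assumption~\ref{ass:f} provides. Let $M=\sup_{\cZ}|f|$ and $\Lambda=\sum_i\sup_{\cZ}|\partial f/\partial z_i|$. The tail bound makes $L=(\E[\Lambda^2])^{1/2}$ finite. Since $\cZ$ is convex, $f$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Comparing with any fixed point $\bz_0$ gives $\E[M]\le\E|f(\bz_0)|+r\,\E[\Lambda]\le1+rL=:C_4$.

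By Eq.~\eqref{eq:post}, $k-k_t$ is positive semi-definite. Hence $\sigma_t\le1$, and the triangle inequality for standard deviations gives
\begin{equation}\label{eq:lip}
|\sigma_t(\bz)-\sigma_t(\bz')|^2\le\Var[f(\bz)-f(\bz')\mid\cD_{t-1}]\le\Var[f(\bz)-f(\bz')]\le L^2\|\bz-\bz'\|_\infty^2 .
\end{equation}

\begin{lemma}[Regret of one iteration]\label{lem:step}
Let $t>n_0$, and let $\bx_t$ maximize Eq.~\eqref{eq:acq} for a set $\cB_t$ satisfying Eq.~\eqref{eq:ball}. Then
\[
\E[r_t]\le\sqrt{\beta_t}\;\E\ip{\hat p_t}{\sigma_t(\bx_t,\cdot)}+C_4\delta_t+\cO(h_t^2).
\]
\end{lemma}

\begin{proof}
Divide $[0,r]^{D_x}$ into $t^{D_x}$ equal cubes, and form a set $G$ by taking one point of $\cX$ from each cube that meets $\cX$. Condition on $\cD_{t-1}$. This fixes $\bx_t$, $\hat p_t$, $\cB_t$, the error $e_t=\|\hat p_t-p\|_1$ and the functions $u_\bx=\ucb_t(\bx,\cdot)$. For every $\bx\in G$, we have $\alpha_t(\bx)\le\alpha_t(\bx_t)\le\ip{\hat p_t}{u_{\bx_t}}$, so we can fix $q_\bx\in\cB_t$ with
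\begin{equation}\label{eq:choice}
\ip{q_\bx}{u_\bx}\le\ip{\hat p_t}{u_{\bx_t}}+1/t .
\end{equation}
Let $\tilde\bx\in G$ satisfy $\|\tilde\bx-\bx^*\|_\infty\le r/t$. Using first $\|q_{\tilde\bx}-p\|_1\le e_t+\delta_t$ and then Eq.~\eqref{eq:choice}, we get
\begin{align*}
r_t&\le\frac{r\Lambda}{t}+M(2e_t+\delta_t)+\ip{q_{\tilde\bx}}{f_{\tilde\bx}}-\ip{\hat p_t}{f_{\bx_t}}\\
&\le\frac{r\Lambda+1}{t}+M(2e_t+\delta_t)+\sum_{\bx\in G}\ip{q_\bx}{(f_\bx-u_\bx)_+}+\ip{\hat p_t}{u_{\bx_t}-f_{\bx_t}}.
\end{align*}
The last term has conditional mean $\sqrt{\beta_t}\ip{\hat p_t}{\sigma_t(\bx_t,\cdot)}$. At a fixed $\bz$, the conditional law of $f(\bz)-\ucb_t(\bz)$ is that of $\sigma_t(\bz)(Y-\sqrt{\beta_t})$ with $Y\sim\mathcal N(0,1)$, and
\[
\E\big[(Y-\sqrt{\beta_t})_+\big]\le\E\big[Y\,\mathbf 1\{Y>\sqrt{\beta_t}\}\big]\le e^{-\beta_t/2}.
\]
So the sum over $G$ has conditional mean at most $t^{D_x}e^{-\beta_t/2}=\cO(1/t)$.

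Now average over $\cD_{t-1}$. The variable $M$ depends only on $f$, and $e_t$ only on the contexts, so $\E[Me_t]=\E[M]\,\E[e_t]=\cO(h_t^2)$ by Lemma~\ref{lem:kde}. The claim follows because $1/t\le h_t^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sbo} and~\ref{thm:drbo}]
Let $t>n_0$ and $\bz_t=(\bx_t,\bc_t)$. By Eq.~\eqref{eq:lip}, Lemma~\ref{lem:compare} applies to $s=\sigma_t(\bx_t,\cdot)$. Since $\bc_t\sim p$ is independent of $\cD_{t-1}$, we have $\E\ip ps=\E[\sigma_t(\bz_t)]$. As $\sqrt{\beta_t}\,h_t^{1/3}$ is bounded, Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:round}
\E[r_t]\le4\sqrt{\beta_t}\,\E[\sigma_t(\bz_t)]+C_4\delta_t+\cO(h_t^2).
\end{equation}
Concavity of the logarithm and the Schur complement formula for determinants give the information gain inequality
\[
\log(1+\sigma^{-2})\sum_{t=1}^T\sigma_t^2(\bz_t)\le\sum_{t=1}^T\log\big(1+\sigma^{-2}\sigma_t^2(\bz_t)\big)=\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)\le2\gamma_T .
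\]
By the Cauchy--Schwarz inequality, the first terms on the right of Eq.~\eqref{eq:round} therefore sum to at most $\sqrt{\beta_T\gamma_TC_2T}$. The initial iterations contribute at most $2n_0C_4$, and $\sum_{t\le T}h_t^2=\cO(T^{(2+D_c)/(4+D_c)})$. This proves Theorem~\ref{thm:drbo}. Taking $\cB_t=\{\hat p_t\}$ and $\delta_t=0$ proves Theorem~\ref{thm:sbo}.
\end{proof}

\section{Analysis of the Conditions on KDE}\label{app:conditions}

This section is not used in the proof. It shows that Theorem~1 of \citet{huang} fails under the two looser readings of its conditions mentioned in Section~\ref{sec:kde}. The first example rests on the well-known boundary bias of KDE \citep{jones}.

\begin{proposition}
Let $D_x=D_c=1$. Under either of the following relaxations, there is an instance satisfying all other conditions for which $\gamma_T=\cO(\log T)$, so that the claimed bound is $\cO(T^{3/5})$, but SBO-KDE has $\limsup_T\BCR(T)/T^{3/5}=\infty$.
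\begin{enumerate}
\item[(i)] The density $p$ is smooth on $\cC$ but may jump to zero at the boundary.
\item[(ii)] The kernel $K$ is only required to have a finite second moment on $\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\cX=\cC=[0,1]$, bandwidth $h_t=t^{-1/5}$, and
\[
f(x,c)=\xi g(x)+\zeta x\psi(c),\qquad \xi,\zeta\text{ independent }\mathcal N(0,1/2).
\]
Here $g$ and $\psi$ will be continuously differentiable, with $g$ nondecreasing, $0\le g(x)\le x$, $|\psi|\le1$ and $\ip p\psi=0$. Then Assumption~\ref{ass:f} holds, and $\gamma_T=\cO(\log T)$ because $k$ has rank two. We always have $r_t\ge0$, and $r_t\ge g(x_t)$ when $\xi\le-1$. The posterior mean $m_t=\E[\xi\mid\cD_{t-1}]$ satisfies $\E|m_t|\le1$.

(i) Let $p\equiv1$, let $K$ be uniform on $[-1,1]$, and let $g(x)=x^3$ and $\psi(c)=-\cos2\pi c$. For large $t$, the function $\bar p_t$ differs from $p$ only within $h_t$ of the endpoints, and it lacks mass $h_t/4$ at each. So $\ip{\hat p_t}\psi$ has mean $(\frac12+o(1))h_t$, and its variance is $\cO(1/t)$.

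Since $f(x,c)=x(\xi x^2+\zeta\psi(c))$, we have $\alpha_t(x)=xB_t(x^2)$, where $B_t(v)$ is the integral against $\hat p_t$ of the UCB of $\xi v+\zeta\psi(c)$. The function $B_t$ is $(|m_t|+\sqrt{\beta_t})$-Lipschitz. With probability $1-o(1)$, we have $\ip{\hat p_t}\psi\ge h_t/4$ and $|m_t|\le\sqrt{\beta_t}$, and $\zeta$ lies within $\sqrt{\beta_t}$ posterior standard deviations of its posterior mean. The last property gives $B_t(0)\ge\zeta\ip{\hat p_t}\psi$. If also $\zeta\ge1$, then for almost every $x$,
\[
\alpha_t'(x)=B_t(x^2)+2x^2B_t'(x^2)\ge h_t/4-6\sqrt{\beta_t}\,x^2,
\]
and so $x_t^2\ge h_t/(24\sqrt{\beta_t})$. The event $\{\xi\le-1,\ \zeta\ge1\}$ has a fixed positive probability. Hence $\E[r_t]=\Omega(h_t^{3/2}\beta_t^{-3/4})$, and $\BCR(T)=\Omega(T^{7/10}(\log T)^{-3/4})$.

(ii) Let $p$ be smooth on $\R$ and supported in $[0,\frac12]$, and let $\psi\not\equiv0$ vanish on $[0,\frac12]$. For $j\ge1$, put
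\[
T_j=2^{1000^j},\qquad \lambda_j=2^{-j}T_j^{-2/5},\qquad \kappa_j=8^jT_j^{-2/5}.
\]
Let $K$ be the mixture with weight $\lambda_j$ on the uniform density on $[-T_j^{1/5},T_j^{1/5}]$ for each $j$, and the remaining weight on the uniform density on $[-1,1]$. This kernel is bounded and even, and it has a finite second moment. Let $g(0)=0$, and let $g'$ be continuous, nondecreasing, at most $1$, and equal to $\kappa_j$ on $[4^{-j}/2,4^{-j}]$ for each $j$.

The data carry no information about $\zeta$. Thus $\mu_t(x,c)=m_tg(x)$ and
\[
\sigma_t^2(x,c)=\Var[\xi\mid\cD_{t-1}]\,g(x)^2+x^2\psi(c)^2/2\le x^2,
\]
which gives $\partial_x\sigma_t(x,c)\ge\psi(c)^2/2$ for $x>0$. For $T_j/2\le t\le T_j$, we have $h_tT_j^{1/5}\in[1,2]$, so $\hat p_t\ge\lambda_j/4$ on all of $\cC$. Consequently,
\[
\alpha_t'(x)\ge\frac{\sqrt{\beta_t}\,\lambda_j}{8}\int_0^1\psi(c)^2\,dc-|m_t|\kappa_j\qquad\text{for }0<x\le4^{-j}.
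\]
As $j\to\infty$, the ratio $\sqrt{\beta_t}\,\lambda_j/\kappa_j=\Theta(1000^{j/2}/16^j)$ tends to infinity. By Markov's inequality, the right side is positive with probability $1-o(1)$, uniformly over these $t$. In that case $x_t\ge4^{-j}$ and $g(x_t)\ge\kappa_j4^{-j}/2$. Restricting to $\{\xi\le-1\}$ and summing over these $t$ gives $\BCR(T_j)=\Omega(2^jT_j^{3/5})$.
\end{proof}

Lemma~\ref{lem:kde} needs only a second moment, so it still holds in example~(ii). The rate of the KDE error alone therefore cannot imply Theorem~\ref{thm:sbo}, and some further step such as Lemma~\ref{lem:compare} is necessary.

\end{document}
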